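# Stagewise Predictor-Rejector Abstention: Optimal Guarantees and Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much is lost in multi-class abstention when the predictor and the rejector are trained in separate stages. The benchmark is the best pair in two arbitrary hypothesis sets, under an arbitrary distribution, with abstention cost $c\le 1/2$. Standard two-stage training can be worse than this benchmark by a factor $1/c$. We prove that the best factor achievable in two stages is exactly $1+1/(2\sqrt{c(1-c)})$, and that the best factor with unrestricted alternation is exactly $2$. With $T$ stages it is $\Theta(c^{-1/T})$, and we determine it up to an additive term that vanishes as $c\to0$. Our algorithms freeze the predictor after a first stage that uses neither the rejector class nor the cost. They solve only weighted classification problems, whose number does not depend on the number of labels. Our lower bounds hold for every choice of surrogate losses. The factor $2$ extends to learning to defer with any number of experts and arbitrary costs.

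## 1 Introduction

A system that may decline to answer has two components: a model that proposes an answer, and a rule that decides whether to release it. In applications such as question answering, these are usually built at different times. The predictor is expensive and is trained once. The rejector is added later, when the cost of declining is known.

There are three common treatments of abstention with a cost. *Confidence-based methods* threshold an estimated probability of being correct (Chow, 1970). The *score-based formulation* treats abstention as an extra label (Mozannar and Sontag, 2020). The *predictor-rejector formulation* selects a predictor from a set $\mathcal H$ and a rejector from a set $\mathcal R$ (Cortes et al., 2016). Its advantage is that a limited predictor can specialize to the inputs that the rejector accepts.

Mao, Mohri and Zhong (2024) developed this last formulation for many classes. They gave consistent surrogate losses for joint training, which are difficult to optimize, and a two-stage method, which performed best in their experiments. Their two-stage bound contains minimizability gaps. It certifies optimality when these gaps vanish, that is, when the hypothesis sets contain pointwise optimal functions. Specialization, however, matters precisely when $\mathcal H$ contains no such function.

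This leaves a basic question. *How close can training in stages come to the best pair in $\mathcal H\times\mathcal R$?* Earlier work analyzes particular staged procedures or makes assumptions under which nothing is lost (Appendix A). We answer the question over all staged procedures and without such assumptions.

Section 3 shows that the usual method, and alternating minimization started from it, can lose a factor $1/c$. Section 4 gives the optimal factors, together with algorithms, lower bounds and the extension to deferral. Our contributions are:

- A two-stage algorithm with the optimal factor $1+1/(2\sqrt{c(1-c)})$, simultaneously for all costs.
- The trade-off between the number of stages and the factor, with its sharp leading constant and its limit $2$.
- Lower bounds against algorithms that may minimize arbitrary objectives over either hypothesis set. The two exact constants also hold against unlimited computation on each set.
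- The optimal factor $2$ for learning to defer with multiple experts.

## 2 Preliminaries

**Predictor-rejector formulation.** Let $\mathcal D$ be a distribution on $\mathcal X\times\mathcal Y$, where $\mathcal Y=\{0,\dots,n-1\}$ and $n\ge2$. We identify a scoring function with its decisions. Thus $\mathcal H\subseteq\mathcal Y^{\mathcal X}$ and $\mathcal R\subseteq\{0,1\}^{\mathcal X}$, with $r(x)=0$ meaning abstention. Define
$$
\mathrm{err}(h,r)=\mathbb P[h(x)\ne y,\ r(x)=1],\qquad \mathrm{rej}(r)=\mathbb P[r(x)=0].
$$
The expected abstention loss is $\mathcal E_c(h,r)=\mathrm{err}(h,r)+c\,\mathrm{rej}(r)$, and $\mathcal E_c^*$ is its minimum over $\mathcal H\times\mathcal R$. We take both sets finite, with $\log_2|\mathcal H|+\log_2|\mathcal R|\le d$. Throughout, $c\in(0,1/2]$ and
$$
K=\frac{1-c}{c}\ge1 .
$$

**Stagewise algorithms.** An algorithm receives $d$ and $m$ independent examples, and may use random coins. It accesses the hypothesis sets through two oracles. A call to the $\mathcal H$-oracle specifies a total order on $\mathcal Y^{\mathcal X}$ and returns the first element of $\mathcal H$. The $\mathcal R$-oracle is defined in the same way. One call can therefore minimize any objective, with fixed tie-breaking. The objective may be any surrogate loss and may depend on all earlier answers.

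An algorithm has *$T$ stages* if its calls form $T$ consecutive blocks, with odd blocks calling $\mathcal H$ and even blocks calling $\mathcal R$. It may output any predictor and rejector, in the hypothesis sets or not. We write $T=\infty$ when calls may be interleaved freely.

**The price of $T$ stages.** A factor $\alpha$ is *achievable* if, for every $\epsilon>0$, some $T$-stage algorithm satisfies
$$
\mathbb E\big[\mathcal E_c(\hat h,\hat r)\big]\le\alpha\,\mathcal E_c^*+\epsilon
$$
for all $\mathcal X,\mathcal H,\mathcal R,\mathcal D$, with numbers of examples and calls polynomial in $d$. The polynomial may depend on $c,\epsilon,T,n$. The *price* $\alpha_T(c)$ is the infimum of the achievable factors. For comparison, joint empirical risk minimization has factor $1$.

## 3 Counterexample for standard two-stage training

**Counterexample setting.** Take three inputs with probabilities $\delta$, $\delta'$ and $1-\delta-\delta'$, where $0<\delta'<\delta\le c$, and deterministic labels. Let $\mathcal H=\{h_1,h_2\}$, where $h_i$ errs only on input $i$. Let $\mathcal R$ contain three rules: accept everything, reject everything, and reject only input $1$.

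**Joint training succeeds.** Using $h_1$ and rejecting input $1$ has loss $c\delta$.

**Two-stage training fails.** Give both predictors one-hot scores. Any first-stage loss that treats labels symmetrically and prefers correct predictions selects $h_2$. The best rejector for $h_2$ accepts everything and has loss $\delta'$. Neither component can then be improved with the other fixed, so alternating minimization stops there. The ratio $\delta'/(c\delta)$ approaches $1/c$.

This does not contradict the bounds of Mao et al. (2024), because the first-stage minimizability gap is positive.

## 4 The price of stagewise training

For $T\ge2$, let $\kappa_T=(1/T)^{1/T}(1-1/T)^{1-1/T}\in[1/2,1)$.

**Theorem 1 (Price of $T$ stages).** *For every $n\ge2$ and $c\in(0,1/2]$,*
$$
\alpha_1(c)=\frac1c,\qquad \alpha_2(c)=1+\frac{1}{2\sqrt{c(1-c)}},\qquad \alpha_\infty(c)=2 .
$$
*For every finite $T\ge2$, we have $2\le\alpha_T(c)\le1+K^{1/T}$ and*
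$$
\Big|\alpha_T(c)-1-\kappa_TK^{1/T}\Big|\le K^{-1/T}.
$$

In particular, $\Theta(\log(1/c))$ stages are necessary and sufficient for a bounded price as $c\to0$. At $c=0.05$, the cost used by Mao et al. (2024) for CIFAR-10, the worst-case factor of two-stage training falls from $20$ to about $3.29$. Theorem 1 is derived from Theorems 2 and 3 in Appendix C.3.

### 4.1 Stagewise algorithms

The algorithm maintains a predictor $g$ and a finite partition of $\mathcal X$. All probabilities in its description are empirical. Let $z=1_{g(x)=y}$, and let $v_C=\mathbb E[z\mid C]$ be the accuracy on a cell $C$. Define three advantages:
$$
\begin{aligned}
\gamma^0_C(h)&=\mathbb P[h(x)=y\mid C]-v_C,\\
\gamma^{\mathcal H}_C(h)&=\mathbb E\big[|z-v_C|\,1_{h(x)=y}\mid C\big]-v_C(1-v_C),\\
\gamma^{\mathcal R}_C(r)&=\mathbb E\big[|z-v_C|\,1_{r(x)=z}\mid C\big]-v_C(1-v_C).
\end{aligned}
$$
Maximizing any of them is a weighted classification problem over one hypothesis set. Conditional quantities on null cells are set to zero.

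Fix $\tau>0$ with $1/\tau$ an integer, and divide $[0,1]$ into intervals of length $\tau$. Each advantage $\gamma$ defines a move, which is *available* if
$$
\sum_C\mathbb P(C)\,\big(\max\gamma_C\big)_+>\tau .
$$
With $h_C$ or $r_C$ denoting the maximizer on $C$, the moves are:

- **Relabel** ($\gamma^0$). Replace $g$ by $h_C$ on each cell where the advantage is positive.
- **$\mathcal H$-split** ($\gamma^{\mathcal H}$). Cut each cell $C$ according to whether $h_C(x)=g(x)$, then merge.
- **$\mathcal R$-split** ($\gamma^{\mathcal R}$). Cut each cell $C$ according to $r_C(x)$, then merge.

Merging is relative to a *base partition*. It unites the pieces that lie in the same base cell and have accuracies in the same interval.

**Stage 1.** Start with a constant $g$, and with $\{\mathcal X\}$ as both the partition and the base. Apply relabeling and $\mathcal H$-splits until neither is available. Call the resulting partition $\mathcal P_1$, and freeze $g$.

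**Stage $t\ge2$.** Start from $\mathcal P_{t-1}$ and use it as the base. Apply $\mathcal R$-splits if $t$ is even, or $\mathcal H$-splits if $t$ is odd, while they are available. Call the result $\mathcal P_t$.

For $T=\infty$, follow Stage 1 by both kinds of split, with base $\mathcal P_1$, until neither is available. In every case the output is $g$ together with the rejector $\hat r_c$ that abstains on the final cells with $v_C\le1-c$.

Set $M_\infty=1$. For finite $T\ge2$, put $k=K^{1/T}$ and
$$
M_T=\max_{u\in[0,1]}\Big\{k\,u^{1/T}(1-u)^{1-1/T}+k^{-1}u^{1-1/T}(1-u)^{1/T}\Big\}.
$$

**Theorem 2 (Guarantee against the best pair).** *Let $2\le T\le\infty$ and $\epsilon,\delta\in(0,1)$. Take $1/\tau=\lceil(4T+2)/\epsilon\rceil$ for finite $T$, and $1/\tau=\lceil14/\epsilon\rceil$ for $T=\infty$. The algorithm makes at most $Q$ calls, where $Q=O(\tau^{-T-2})$ or $Q=O(\tau^{-4})$, respectively. With*
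$$
m=O\!\left(\frac{Q\,(d+\log(1/\tau))+\log(1/\delta)}{\epsilon^2}\right)
$$
*examples, the following holds with probability at least $1-\delta$, simultaneously for all $c\in(0,1/2]$, $h\in\mathcal H$ and $r\in\mathcal R$:*
$$
\mathcal E_c(g,\hat r_c)\le \mathrm{err}(h,r)+(1+M_T)\,c\,\mathrm{rej}(r)+\epsilon .
$$

There is no minimizability gap, and the misclassification term has coefficient one. The cost enters only through the final threshold, so one trained system serves all costs. Two stages use $O(\epsilon^{-4})$ calls.

The proof (Appendix C.1) follows the mistakes of $g$ that the pair $(h,r)$ avoids. These are of two kinds: $h$ corrects them, or $r$ rejects them. An $\mathcal H$-stage bounds the first kind in terms of the second, and an $\mathcal R$-stage does the reverse. Lemma 7 multiplies these bounds across the nested partitions.

### 4.2 Negative results

A *$T$-stage template* is a tuple of finite random variables $(Y,A,B,Z_1,\dots,Z_T)$ such that:

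- $Y,A,B\in\{0,1\}$, and each $Z_t$ determines $Z_{t-1}$;
- $A$ is independent of $Y$ given $Z_t$ for odd $t$;
- $B$ is independent of $Y$ given $Z_t$ for even $t$.

Here $A$ and $B$ are the decisions of a hidden pair, and $Z_t$ is what can be learned in $t$ stages. For $T=\infty$, we require each of $A$ and $B$ to be independent of $Y$, and take $Z_\infty$ constant. When the denominator below is positive, the *value* of the template is
$$
\frac{\mathbb E\min\{c,\ 1-\max_y\mathbb P[Y=y\mid Z_T]\}}{\mathbb P[A\ne Y,\,B=1]+c\,\mathbb P[B=0]}. \tag{1}
$$

**Theorem 3 (Negative result for stagewise algorithms).** *For $1\le T\le\infty$, the price $\alpha_T(c)$ is at least the value of every $T$-stage template.*

The proof (Appendix C.2) hides the pair among conditionally resampled copies. Copies belonging to earlier stages are far more numerous, so they win every optimization that the algorithm can formulate at that time.

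The two exact constants do not depend on oracle access. Consider two parties of unlimited computational power who share the sample. One holds $\mathcal H$ and the other holds $\mathcal R$. On a finite domain they may exchange $\mathrm{poly}(d)\,|\mathcal X|$ bits, which allows polynomially many binary features for every input. Achievability is defined as in Section 2.

**Theorem 4 (Negative result with unlimited computation).** *No such protocol achieves a factor below $2$. If a single message goes from the holder of $\mathcal H$ to the holder of $\mathcal R$, who produces the output, then no factor below $1+1/(2\sqrt{c(1-c)})$ is achievable.*

The proof is in Appendix C.4.

### 4.3 Learning to defer

Suppose there are $J$ fixed experts, and each example carries their costs $c_1,\dots,c_J\in[0,1]$. The costs may depend arbitrarily on the input and the label. A rejector now takes values in $\{0,\dots,J\}$, where $0$ means that the predictor is used. Its oracle solves cost-sensitive classification. Write
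$$
\mathrm{err}(h,r)=\mathbb P[h(x)\neq y,\ r(x)=0],\qquad \mathrm{def}(r)=\mathbb E\big[1_{r(x)\ne0}\,c_{r(x)}\big].
$$

**Theorem 5 (Optimal factor for deferral).** *There is an algorithm with $O(\epsilon^{-4})$ separate oracle calls and $\mathrm{poly}(d,1/\epsilon,\log(1/\delta))$ examples whose output satisfies, with probability at least $1-\delta$,*
$$
\mathrm{err}(\hat h,\hat r)+\mathrm{def}(\hat r)\le\min_{h\in\mathcal H,\,r\in\mathcal R}\big\{\mathrm{err}(h,r)+2\,\mathrm{def}(r)\big\}+\epsilon .
$$

The proof is in Appendix C.5. By Theorem 1, the factor $2$ is optimal already for one expert with constant cost. In the realizable case, Theorem 5 gives vanishing loss for general costs without any joint optimization.

## 5 Conclusion

We determined the price of training a predictor and a rejector separately. A better first stage reduces the worst-case factor from $1/c$ to about $1/(2\sqrt c)$. Further alternation reduces it to $2$ while leaving the predictor frozen. Going below $2$ requires joint access to the two hypothesis sets.

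Our algorithms output branching programs over $\mathcal H$ and $\mathcal R$, and their efficiency is relative to the oracles. For finite $T$, our bound on the number of calls is exponential in $T$. For $3\le T<\infty$, the price is determined only up to the additive term in Theorem 1, and only in the oracle model.

## References

- S. Aaronson. The complexity of agreement. *STOC*, 2005.
- Z. Bar-Yossef, T. S. Jayram, R. Kumar, D. Sivakumar. An information statistics approach to data stream and communication complexity. *JCSS*, 2004.
- M.-A. Charusaie, H. Mozannar, D. Sontag, S. Samadi. Sample efficient learning of predictors that complement humans. *ICML*, 2022.
- C. K. Chow. On optimum recognition error and reject tradeoff. *IEEE Trans. Inf. Theory*, 1970.
- N. Collina, I. Globus-Harris, S. Goel, V. Gupta, A. Roth, M. Shi. Collaborative prediction: Tractable information aggregation via agreement. arXiv:2504.06075, 2025.
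- C. Cortes, G. DeSalvo, M. Mohri. Learning with rejection. *ALT*, 2016.
- J. Geanakoplos, H. Polemarchakis. We can't disagree forever. *J. Economic Theory*, 1982.
- I. Globus-Harris, D. Harrison, M. Kearns, A. Roth, J. Sorrell. Multicalibration as boosting for regression. *ICML*, 2023.
- P. Gopalan, A. Kalai, O. Reingold, V. Sharan, U. Wieder. Omnipredictors. *ITCS*, 2022.
- Ú. Hébert-Johnson, M. Kim, O. Reingold, G. Rothblum. Multicalibration: Calibration for the (computationally-identifiable) masses. *ICML*, 2018.
- A. Kalai, V. Kanade, Y. Mansour. Reliable agnostic learning. *JCSS*, 2012.
- A. Karbasi, K. G. Larsen. The impossibility of parallelizing boosting. *ALT*, 2024.
- X. Li, S. Liu, C. Sun, H. Wang. When no-rejection learning is consistent for regression with rejection. *AISTATS*, 2024.
- N. Littlestone, M. Warmuth. Relating data compression and learnability. Manuscript, 1986.
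- Y. Mansour, D. McAllester. Boosting using branching programs. *JCSS*, 2002.
- A. Mao, C. Mohri, M. Mohri, Y. Zhong. Two-stage learning to defer with multiple experts. *NeurIPS*, 2023.
- A. Mao, M. Mohri, Y. Zhong. Predictor-rejector multi-class abstention: Theoretical analysis and algorithms. *ALT*, 2024. arXiv:2310.14772.
- H. Mozannar, D. Sontag. Consistent estimators for learning to defer to an expert. *ICML*, 2020.
- N. Okati, A. De, M. Gomez-Rodriguez. Differentiable learning under triage. *NeurIPS*, 2021.
- M. Shi, M. Hussing, I. Globus-Harris, N. Collina, A. Roth, S. Goel. Narrowing the collaboration gap, probably. arXiv:2610.19215, 2026.

## Appendix A. Related work

Two-stage consistency bounds were proved by Mao et al. (2023) for deferral and by Mao et al. (2024) for abstention. Charusaie et al. (2022) compare joint learning with the staged procedure of Section 3, and bound an additive gap in terms of VC dimensions. Okati et al. (2021) study alternating minimization. For regression, Li et al. (2024) show that coordinatewise optimal pairs need not be globally optimal, and prove consistency of staged learning under a realizability condition. Kalai et al. (2012) reduce reliable learning to agnostic learning, with abstention defined by the disagreement of two one-sided classifiers. To our knowledge, the optimal factor for a free pair $(h,r)$ was not known for any $T\ge2$.

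Our split-and-merge procedure follows branching-program boosting (Mansour and McAllester, 2002) and multicalibration (Hébert-Johnson et al., 2018; Gopalan et al., 2022; Globus-Harris et al., 2023). Training once and choosing the cost later is the idea of omniprediction.

The closest algorithmic work is that of Collina et al. (2025). They alternate such boosting between two classes, building on agreement protocols (Geanakoplos and Polemarchakis, 1982; Aaronson, 2005). They match a joint benchmark under a weak-learning condition. That condition fails for predictor-rejector pairs, by the standard parity example that we use for $T=\infty$. Shi et al. (2026) analyze a chained-parity model in which each round improves the prediction. Our contribution is the optimal multiplicative guarantee that survives without weak learning, and its dependence on the number of stages.

For the lower bounds, releasing random hypotheses in layers is related to the argument of Karbasi and Larsen (2024) for parallel boosting. The union bound over answer sequences is a compression argument (Littlestone and Warmuth, 1986). Theorem 4 uses standard information and rectangle arguments (Bar-Yossef et al., 2004).

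## Appendix B. Useful lemmas

### B.1 Lemma 6 and proof

**Lemma 6.** *Every available move increases $\Phi=\sum_C\mathbb P(C)v_C^2$ by at least $\tau^2$.*

*Proof.* Relabeling raises each $v_C$ by $(\max\gamma_C^0)_+$, so it raises $v_C^2$ by at least the square of this amount. Jensen's inequality gives the claim.

For splits, work conditionally on $C$ and write $v=v_C$. When $z=1$, the events $h=g$ and $h=y$ coincide. When $z=0$, they are disjoint. Hence
$$
\mathrm{Cov}(z,1_{h=g})\ge(1-v)\,\mathbb P[z=1,h=y]-v\big(1-v-\mathbb P[z=0,h=y]\big)=\gamma_C^{\mathcal H}(h).
$$
Likewise $\mathrm{Cov}(z,r)=\gamma_C^{\mathcal R}(r)$.

Cutting $C$ by an event $F$ of conditional probability $\omega\in(0,1)$ increases $\Phi$ by
$$
\mathbb P(C)\,\frac{\mathrm{Cov}(z,1_F)^2}{\omega(1-\omega)}\ge4\,\mathbb P(C)\,\mathrm{Cov}(z,1_F)^2 .
$$
By Jensen's inequality, the cuts gain at least $4\tau^2$ in total. Merging loses at most $\tau^2/4$, the largest variance of a variable confined to an interval of length $\tau$. ∎

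### B.2 Lemma 7 and proof

A *profile* assigns five nonnegative numbers $p,q,a,b,e$ to each cell of a finite partition. We call these cells *leaves*, and extend the numbers additively to unions of leaves. Put
$$
N_1=p+q,\qquad N_0=a+b+e,\qquad N=N_0+N_1 .
$$
We use three conditions on a union of leaves:
$$
(\mathrm C_0)\ \ a\le q,\qquad(\mathrm C_{\mathcal H})\ \ aN_1\le qN_0,\qquad(\mathrm C_{\mathcal R})\ \ bN_1\le qN_0 .
$$
We also use the bounds
$$
1\le M_T\le\min\{k,\ \kappa_T(k+1/k)\},\qquad M_2=\frac{\sqrt K+1/\sqrt K}{2}=\frac1{2\sqrt{c(1-c)}}. \tag{2}
$$
The lower bound follows by taking $u=1/2$. For the upper bounds, the two monomials in the definition of $M_T$ sum to at most $1$ by the weighted AM–GM inequality, and each is at most $\kappa_T$.

**Lemma 7.** *Let $T\ge2$, and let $\mathcal P_1,\dots,\mathcal P_T$ be partitions of $\mathcal X$, each refining the previous one, with a profile on $\mathcal P_T$. Suppose that $(\mathrm C_0)$ holds on the cells of $\mathcal P_1$. Suppose that the cells of $\mathcal P_t$ satisfy $(\mathrm C_{\mathcal H})$ for odd $t$ and $(\mathrm C_{\mathcal R})$ for even $t$. Then*
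$$
\sum_{C\in\mathcal P_T}\min\{cN(C),N_0(C)\}\le e(\mathcal X)+c\,(1+M_T)\big(b(\mathcal X)+q(\mathcal X)\big).
$$

*Proof.* We have $\min\{cN,N_0\}=c\,(N_0+\min\{N_1,KN_0\})$. For a cell at any level, let $V$ be the sum of $\min\{N_1,KN_0\}$ over its leaves, and set
$$
W=V-Ke-q .
$$
Both $V$ and $W$ are additive, and $V\le\min\{N_1,KN_0\}$ on every cell.

Write $(s,o)=(a,b)$ at odd levels and $(s,o)=(b,a)$ at even levels. The assumption at each level then reads
$$
sp\le(o+e)q. \tag{3}
$$

*Step 1: two bounds on every cell.* We claim that
$$
W\le Ko,\qquad\text{and}\qquad sW\le oq\ \text{ whenever }Ks>q. \tag{4}
$$
If $Ks\le q$, then $V\le KN_0\le q+K(o+e)$, so $W\le Ko$.

Suppose $Ks>q$. Then $s>0$, and (3) gives $p\le K(o+e)$. Since $V\le N_1$, we obtain $W\le p-Ke\le Ko$. Moreover,
$$
sW\le sp-Kse\le(o+e)q-qe=oq .
$$

*Step 2: induction from the leaves.* We claim that every cell of $\mathcal P_{T-j}$ satisfies
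$$
W_+^{\,j+1}\le K\,o\,q^{\,j}. \tag{5}
$$
For $j=0$, this is (4), with $q^0=1$. Let $j\ge1$. The quantity called $o$ on the children is called $s$ on the parent. Additivity, the induction hypothesis and Hölder's inequality give
$$
W_+^{\,j}\le K\,s\,q^{\,j-1}. \tag{6}
$$
If $Ks\le q$, then (6) gives $W_+\le q$. Together with $W_+\le Ko$, this proves (5). If $Ks>q$, multiply (6) by $W_+$ and use $sW_+\le oq$.

*Step 3: the first level.* On a cell of $\mathcal P_1$ we have $(s,o)=(a,b)$. Since $c(1+K)=1$, the contribution of this cell to the sum is
$$
c(N_0+V)=e+c(b+q)+c(a+W).
$$
It remains to prove that $a+W\le M_T(b+q)$. There are three cases.

(i) Suppose $Ka\le q$. By (4) and (6),
$$
W\le\min\{q,Kb\}\le(1-1/K)q+b .
$$
Adding $a\le q/K$ gives $a+W\le b+q$.

(ii) Suppose $W\le b$. Then $(\mathrm C_0)$ gives $a+W\le b+q$.

(iii) Suppose $Ka>q$ and $W>b$. By (5), $W\le G:=(Kbq^{T-1})^{1/T}$, and in particular $b,q>0$. By (4), $a\le bq/W$. The function $w\mapsto w+bq/w$ is convex on $[b,G]$, so
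$$
a+W\le\max\{b+q,\ G+bq/G\}\le M_T(b+q).
$$
The last inequality uses $M_T\ge1$ and the definition of $M_T$ at $u=b/(b+q)$. ∎

### B.3 Lemma 8 and proof

The *defects* of the three conditions are, respectively,
$$
(a-q)_+,\qquad \frac{(aN_1-qN_0)_+}{N},\qquad \frac{(bN_1-qN_0)_+}{N}.
$$
They are zero when $N=0$.

**Lemma 8.** *Take a profile and a finite list of conditions, each on a union of leaves. The profile can be modified to satisfy all of them, so that on every leaf:*

- *$N_0$ and $N_1$ are unchanged;*
- *$a$ and $b$ do not increase, and $e$ and $q$ do not decrease.*

*The total increase of $e+q$ is at most the sum of the $(\mathrm C_0)$ defects plus twice the sum of the other defects.*

*Proof.* Treat the conditions one at a time, and let $\Delta$ be the current defect. For $(\mathrm C_0)$, move mass $\Delta$ from $a$ to $e$.

For a condition $sN_1\le qN_0$ with $s\in\{a,b\}$, we have $\Delta\le sp/N\le\min\{s,p\}$. Move mass $\Delta$ from $s$ to $e$, and mass $\Delta$ from $p$ to $q$. This lowers $sN_1-qN_0$ by $\Delta N$, which removes the defect.

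Distribute each transfer over the leaves in proportion to the quantity being reduced. The transfers have the listed properties, so none of them increases another defect. ∎

## Appendix C. Proofs of main theorems

### C.1 Proof of the guarantee against the best pair (Theorem 2)

**Number of calls.** By Lemma 6, there are at most $\tau^{-2}$ moves in the whole run. Stage $t$ has at most $\tau^{-t}$ cells, and the version with $T=\infty$ has at most $\tau^{-2}$. Testing availability takes at most two calls per cell. A test occurs before each move and at the end of each loop. This gives the stated bounds on $Q$.

**Empirical guarantee.** Fix $(h,r)$. For the frozen predictor $g$, define a profile by
$$
\begin{aligned}
p&=\mathbb P[C,\ z=1,\ r=1,\ h=y], & q&=\mathbb P[C,\ z=1]-p,\\
a&=\mathbb P[C,\ z=0,\ r=1,\ h=y], & b&=\mathbb P[C,\ z=0,\ r=0],\\
e&=\mathbb P[C,\ z=0,\ r=1,\ h\ne y].
\end{aligned}
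$$
The empirical loss of $(g,\hat r_c)$ is the sum of $\min\{cN,N_0\}$ over the final cells.

Every example counted by $q$ is either rejected by $r$, or accepted by $r$ and misclassified by $h$. Hence, on each cell and for every $\lambda\in[0,1]$,
$$
e+\lambda(b+q)\le\mathbb P[C,\ r=1,\ h\ne y]+\lambda\,\mathbb P[C,\ r=0]. \tag{7}
$$
The definitions of the advantages give
$$
\begin{aligned}
N\gamma^0_C(h)&\ge a+p-N_1=a-q,\\
N^2\gamma^{\mathcal H}_C(h)&\ge N_0p+N_1a-N_0N_1=aN_1-qN_0,\\
N^2\gamma^{\mathcal R}_C(r)&\ge N_0p+N_1b-N_0N_1=bN_1-qN_0 .
\end{aligned} \tag{8}
$$
Thus, when a move is unavailable on a partition, the defects of the corresponding condition sum to at most $\tau$.

Let $T$ be finite and put $\lambda=c(1+M_T)$. By (2), $\lambda\le c(1+K)=1$. Lemma 8 enforces the hypotheses of Lemma 7 while increasing $e+\lambda(b+q)$ by at most $(2T+1)\tau$. By Lemma 7 and (7), the empirical loss is at most
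$$
\mathrm{err}(h,r)+\lambda\,\mathrm{rej}(r)+(2T+1)\tau .
$$

For $T=\infty$, let $\mathcal P$ be the final partition. Enforce $(\mathrm C_0)$ and $(\mathrm C_{\mathcal H})$ on $\mathcal P_1$, and both $(\mathrm C_{\mathcal H})$ and $(\mathrm C_{\mathcal R})$ on $\mathcal P$. This costs at most $7\tau$. Lemma 7 now applies to sequences $\mathcal P_1,\mathcal P,\dots,\mathcal P$ of every length. Since $M_T\to1$ by (2), the bound follows with $\lambda=2c$.

In both cases the additive term is at most $\epsilon/2$, for all $c$, $h$ and $r$.

**Generalization.** Index the cells by their interval indices, including the empty cells. An output pair is determined by the types of the moves, the oracle answers, the relabeled cells, the interval assigned to each piece, and one acceptance bit per final cell. This description has $O(Q(d+\log(1/\tau)))$ bits.

So all possible outputs, for all $c$, belong to a family of that logarithmic size which does not depend on the sample. Apply Hoeffding's inequality and a union bound to this family and to $\mathcal H\times\mathcal R$. With the stated $m$, all values of $\mathrm{err}$ and $\mathrm{rej}$ are estimated within $\epsilon/8$ with probability at least $1-\delta$. The theorem follows. ∎

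### C.2 Proof of the negative result for stagewise algorithms (Theorem 3)

**Random instance.** First let $T$ be finite. Let $S$ be a large integer, and give $\mathcal X=\{1,\dots,S\}$ the uniform distribution. Draw an independent copy of the template at each $x$. Use $Y(x)$ as its label, and set $h^*(x)=A(x)$ and $r^*(x)=B(x)$.

For odd $t$, let $\pi_t$ be the product distribution on functions whose coordinate $x$ has the law of $A$ given $Z_t=Z_t(x)$. For even $t$, use $B$ in place of $A$. Independently draw $S^{T+1-t}$ functions from $\pi_t$, called the *decoys of level $t$*.

Let $\mathcal H$ consist of $h^*$ and the decoys of odd level. Let $\mathcal R$ consist of $r^*$ and the decoys of even level. We may take $d=O(T\log S)$. For large $S$, the algorithm therefore uses $m\le S^{1/4}$ examples and at most $Q\le S^{1/4}$ calls.

In the *simulated run*, each call in stage $t$ is answered using only the decoys of level at most $t$ in the relevant set. The other members of that set are *withheld*. There are at most $2S^{T-t}$ of them. We show that the real and simulated runs agree with probability $1-o(1)$.

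**Law of a withheld function.** Let $\mathcal F_t$ be generated by the coins, the sample, all labels, all values $Z_t(x)$, and the decoys of level at most $t$. It determines the simulated run through stage $t$. We claim that each withheld function has conditional law $\pi_t$ given $\mathcal F_t$.

Take $t$ odd; the even case is the same. For $h^*$, the claim follows because $A$ is independent of $Y$ given $Z_t$. Next let $A'$ be a coordinate of a decoy of odd level $t'>t$. Since $A$ is independent of $Y$ given $Z_{t'}$, the triples $(A',Y,Z_{t'})$ and $(A,Y,Z_{t'})$ have the same law. So do $(A',Y,Z_t)$ and $(A,Y,Z_t)$. Finally, decoys of level at most $t$ use only $Z_t$ and independent randomness. This proves the claim.

**Few functions precede a simulated answer.** Fix $t$ and put $\eta=\sqrt S/S^{T+1-t}$. Condition on all of $\mathcal F_t$ except the decoys of level $t$.

Let $\sigma$ be a sequence of fewer than $Q$ indices of decoys of level at most $t$. Let $\prec_\sigma$ be the order that the algorithm would submit next if those decoys had been its answers so far in stage $t$. Choose a fixed order if it would submit none. There are at most $(2S^T)^Q$ such sequences.

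Given the decoys named in $\sigma$, this order is fixed. At least half of the level-$t$ decoys are not named, and they remain independent with law $\pi_t$. The probability that they all miss the shortest initial segment of $\prec_\sigma$ with $\pi_t$-mass greater than $\eta$ is at most $e^{-\sqrt S/2}$.

A union bound shows that, except with probability $(2S^T)^Qe^{-\sqrt S/2}$, every simulated answer in stage $t$ is strictly preceded by a set of $\pi_t$-mass at most $\eta$.

**The runs agree.** These preceding sets are determined by $\mathcal F_t$. The runs can first differ only when a withheld function falls in one of them. Thus the probability that they differ is at most
$$
T\Big((2S^T)^Qe^{-\sqrt S/2}+\frac{2Q}{\sqrt S}\Big)=o(1).
$$

**Loss.** The simulated output depends only on the coins, the sample and the decoys. Given these and all values of $Z_T$, the label of an unsampled $x$ has the law of $Y$ given $Z_T=Z_T(x)$. The expected loss of the simulated output is therefore at least $1-m/S$ times the numerator of (1).

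The expectation of $\mathcal E^*_c$ is at most that of $\mathcal E_c(h^*,r^*)$, which is the denominator of (1). Average the guarantee of an achievable factor over the random instance. Letting $S\to\infty$ and then $\epsilon\to0$ proves the claim.

**Unrestricted alternation.** For $T=\infty$, give $\mathcal H$ and $\mathcal R$ each $S$ decoys, drawn from the product laws of $A$ and of $B$. Withhold only $h^*$ and $r^*$. Given the labels, sample, coins and decoys, each of these has the same law as its own decoys. Apply the argument above to the whole run as one block, with $\eta=S^{-1/2}$ and with $\sigma$ ranging over both families. The runs differ with probability at most $(2S)^Qe^{-\sqrt S/2}+Q/\sqrt S=o(1)$. The loss calculation is unchanged. ∎

### C.3 Proof of the price of $T$ stages (Theorem 1)

**Upper bounds.** For $T=1$, minimize the empirical classification error and never abstain. Every pair satisfies
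$$
\mathbb P[h\ne y]\le\mathrm{err}(h,r)+\mathrm{rej}(r)\le\mathcal E_c(h,r)/c,
$$
so $\alpha_1\le1/c$. All other upper bounds follow from Theorem 2 with $\delta=\epsilon$, together with (2).

For the lower bounds, we exhibit templates and apply Theorem 3.

**One stage.** Take $\mathbb P[Y=0]=c$, $A=1$, $B=Y$, and $Z_1$ constant. The value is $c/c^2=1/c$.

**Any number of stages.** Let $Y$ and $A$ be independent uniform bits, let $B=1_{A=Y}$, and take every $Z_t$ constant. Both $A$ and $B$ are independent of $Y$. The value is $c/(c/2)=2$.

**Two stages.** Put $k=\sqrt K$. Let $Y$ and $A$ be independent, each equal to $0$ with probability $1/(1+k)$. Let $B=1_{A=Y}$, with $Z_1$ constant and $Z_2=B$. Then $\mathbb P[Y=0\mid B=1]=c$ and $\mathbb P[Y=0\mid B=0]=1/2$. The numerator of (1) is $c$, so the value is
$$
\frac1{\mathbb P[B=0]}=\frac{(1+k)^2}{2k}=1+M_2 .
$$

**Three or more stages.** Put $k=K^{1/T}$ and $\rho=(T-1)^{1/T}/k$, so that $\kappa_Tk=(1-1/T)/\rho$. If $\rho>1$, the required bound follows from $\alpha_T\ge2$. Assume $\rho\le1$, and set
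$$
\beta=\frac{\rho}{T-1},\qquad\xi=\frac\beta K,\qquad\mu_0=\beta,\qquad\mu_t=\frac{\beta\rho^t}{1+\xi}\quad(t\ge1).
$$
Note that $\beta\rho^{T-1}=1/K$. Since (1) is a ratio, we may use unnormalized masses:

| $(Y,A,B)$ | $(1,1,1)$ | $(1,0,0)$ | $(1,1,0)$ | $(0,1,0)$ | $(0,0,1)$ |
|---|---|---|---|---|---|
| mass | $1$ | $\rho$ | $\xi$ | $\mu_0$ | $\mu_1$ |

Call $(0,1,0)$ the *even* atom and $(0,0,1)$ the *odd* atom. We define $Z_t$ through nested partitions, subdividing atoms where needed.

At $t=1$ there is one cell, the *main cell*. At each $t\ge2$, remove from the main cell a mass $\mu_{t-2}-\mu_t\ge0$ of the atom with the parity of $t$. The removed mass forms a new cell, which is never subdivided. At $t=2$, also place the whole atom $(1,1,0)$ in the new cell.

On each removed cell, $A$ and $B$ are constant, so the independence conditions hold there. At $t=1$, the odds of $A=0$ equal $\rho/(1+\xi)$ under either label.

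For $t\ge2$, the main cell contains the first two atoms in full, together with masses $\mu_{t-1}$ and $\mu_t$ of the atoms of the corresponding parities. The odds of $A=0$ for odd $t$, and of $B=0$ for even $t$, are therefore $\rho$ under either label. Hence this is a template.

The final main cell has mass $1+\rho$ on label $1$ and mass $(1+\rho)/(K(1+\xi))$ on label $0$. Its optimal loss is the latter mass. The cell removed at $t=2$ has label masses $\beta-\mu_2$ and $\beta/K$, so its optimal loss is at least $(\beta-\mu_2)/K$. Thus the numerator of (1) is at least
$$
\frac{1+\rho+\beta-\beta\rho^2}{K(1+\xi)} .
$$
The denominator is $c(\rho+\beta+\xi)=c(\rho+\beta)\big(1+\frac1{TK}\big)$. Since $T\ge3$, $\beta\le1/2$ and $K\ge1$,
$$
(1+\xi)\Big(1+\frac1{TK}\Big)\le\Big(1+\frac1{2K}\Big)\Big(1+\frac1{3K}\Big)\le1+\frac1K=\frac1{cK}.
$$
The value is therefore at least
$$
\frac{1+\rho+\beta-\beta\rho^2}{\rho+\beta}=1+\kappa_Tk-\frac{\rho^2}{T}\ge1+\kappa_Tk-\frac1k,
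$$
where we used $\rho^2/T\le\rho/T\le1/k$. ∎

### C.4 Proof of the negative result with unlimited computation (Theorem 4)

We use one standard fact. Let $f_1,\dots,f_S$ be independent, and let $\Pi$ take at most $2^\ell$ values. Then $\sum_iI(f_i;\Pi)\le\ell$ bits. By the inequalities of Pinsker and Jensen,
$$
\frac1S\sum_i\mathbb E\,\mathrm{TV}\big(\mathrm{Law}(f_i\mid\Pi),\mathrm{Law}(f_i)\big)\le\sqrt{\ell/S}. \tag{9}
$$
Take a uniform domain of size $\lceil\sqrt S\rceil$ and hypothesis sets of size at most $S$. Then $d=O(\log S)$, the sample covers an $o(1)$ fraction of the domain, and the transcript $\Pi$ has length $\ell=o(S)$. We apply (9) conditionally on the labels, the sample and the coins.

**One message.** Draw all labels and all coordinates of $h_1,\dots,h_S$ independently, each equal to $0$ with probability $1/(1+\sqrt K)$. Choose $I$ uniformly from $\{1,\dots,S\}$. Let $\mathcal H=\{h_1,\dots,h_S\}$ and $\mathcal R=\{1_{h_I=y}\}$. As in Appendix C.3, $\mathbb E\,\mathcal E_c^*\le c/(1+M_2)$.

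By (9), replacing $h_I$ in the definition of $\mathcal R$ by a fresh independent function changes the joint law of $(\Pi,\mathcal R)$ by $o(1)$ in total variation. After this replacement, $\mathcal H$ is independent of the labels and $\mathcal R$. Given the receiver's view, an unsampled label is then $0$ with probability $c$ or $1/2$. Every decision there has expected loss at least $c$. So the expected loss on the original instance is at least $c-o(1)$, which proves the bound $1+M_2$.

**Unrestricted interaction.** Use uniform binary labels, and append the output to the transcript. Let $\mathcal H=\{h_i\}_{i\le S}$ and $\mathcal R=\{1_{f_i=y}\}_{i\le S}$. Under the *null* law, all $h_i$ and $f_i$ are independent uniform binary functions. Under the *planted* law, we set $f_I=h_I$ for a uniform index $I$, so that $\mathbb E\,\mathcal E^*_c\le c/2$.

Under the null law, the two parties' inputs remain independent given $\Pi$, because each transcript corresponds to a rectangle. Let $\varphi_i$ and $\psi_i$ be the densities of $h_i$ and $f_i$ given $\Pi$, relative to the uniform law. The likelihood ratio of $\Pi$, planted against null, is
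$$
\Lambda=\frac1S\sum_i\mathbb E_{f\text{ uniform}}\big[\varphi_i(f)\psi_i(f)\big].
$$
For nonnegative numbers, $\varphi\psi\ge1-(1-\varphi)_+-(1-\psi)_+$. By (9), the total variation distance between the two laws of $\Pi$ is thus
$$
\mathbb E_{\rm null}(1-\Lambda)_+\le2\sqrt{\ell/S}=o(1).
$$
Under the null law, unsampled labels are independent of the output, so the expected loss is at least $c-o(1)$. The same holds under the planted law, which proves the bound $2$. ∎

### C.5 Proof of the optimal factor for deferral (Theorem 5)

**Algorithm.** In addition to $g$ and the partition, maintain an expert assignment $\phi:\mathcal X\to\{1,\dots,J\}$, initially constant. On the empirical distribution, define
$$
w_C=1-\mathbb E[c_{\phi(x)}\mid C],\qquad\theta_C(r)=\mathbb E\big[1_{r(x)\ne0}\,(1-c_{r(x)}-w_C)\mid C\big].
$$
Use the three moves of Section 4.1, with $1_{r(x)=0}$ as the acceptance indicator. Add an *expert move*, available when $\sum_C\mathbb P(C)(\max\theta_C)_+>\tau$. On each cell with positive maximum, it cuts off the piece where $r_C\ne0$. On that piece it uses whichever of $\phi$ and $r_C$ has smaller mean cost.

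After each round of cuts, merge all pieces whose values $(v,w)$ lie in the same square of a grid of side $\tau/2$. Stop when no move is available. On each final cell, use $g$ or defer according to $\phi$, whichever is cheaper.

**Number of calls.** Use the potential $\sum_C\mathbb P(C)(v_C^2+w_C^2)\le2$. Cuts decrease neither term, and merging loses at most $\tau^2/8$. The first three moves gain at least $\tau^2$ before merging, as in Lemma 6.

For an expert move on $C$, let $\theta>0$ be the maximum, and let $\omega$ be the conditional probability of the new piece. Let $w_1$ be its value of $w$ before reassignment. Its value afterwards is $w_2=\max\{w_1,w_C+\theta/\omega\}$. The gain is at least
$$
\mathbb P(C)\,\omega\big[(w_1-w_C)^2+(w_2-w_1)^2\big]\ge\tfrac12\mathbb P(C)\,\omega\,(w_2-w_C)^2\ge\tfrac12\mathbb P(C)\,\theta^2 .
$$
By Jensen's inequality, the total is at least $\tau^2/2$. So every move gains at least $3\tau^2/8$ after merging. There are $O(\tau^{-2})$ moves and at most $4\tau^{-2}$ cells, hence $O(\tau^{-4})$ calls.

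**Guarantee.** Fix $(h,r)$ and form the profile of Appendix C.1 with the acceptance indicator $1_{r=0}$. By (8) and Lemma 8, all three conditions can be enforced on every final cell at a total cost of at most $5\tau$.

Put $\bar c_C=1-w_C$. On each cell, the modified profile satisfies
$$
\min\{\bar c_CN,N_0\}\le e+\min\{2\bar c_C,1\}\,(b+q).
$$
For $0<\bar c_C\le1/2$, this follows by applying Lemma 7 to that single cell, with cost $\bar c_C$, and letting $T\to\infty$. For $\bar c_C>1/2$, it follows from $a\le q$. For $\bar c_C=0$, it is immediate.

Summing over cells and using (7), the empirical loss of the output is at most
$$
\mathrm{err}(h,r)+2\sum_C\bar c_C\,\mathbb P[C,\ r\ne0]+5\tau .
$$
Since the expert move is unavailable,
$$
\sum_C\bar c_C\,\mathbb P[C,\ r\ne0]-\mathrm{def}(r)=\sum_C\mathbb P(C)\,\theta_C(r)\le\tau .
$$
The empirical loss is therefore at most $\mathrm{err}(h,r)+2\,\mathrm{def}(r)+7\tau$.

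Take $1/\tau=\lceil14/\epsilon\rceil$. The output has a description of $O(\tau^{-4}(d+\log(1/\tau)))$ bits, and all losses lie in $[0,1]$. The generalization argument of Appendix C.1 completes the proof. ∎
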